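\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmrk}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Emin}{E_{\min}}

\begin{document}

\title{The Minimum Energy of a Two-Step Staircase Distortion-Noise Profile Has No Finite Exp-Log Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A distortion-noise profile prescribes the distortion that a single code must guarantee at each noise level. We study the minimum energy with which a Gaussian source, sent over a Gaussian channel of unlimited bandwidth, can meet a staircase profile with two steps. We prove that this function is not given by any finite formula built from arithmetic, exponentials, logarithms and optimizations over finitely many real parameters. Consequently, no such formula describes the two-receiver Gaussian source broadcast region for all bandwidth expansion factors. The proof determines the minimum energy to second order in the relative gap $\delta$ between the two noise levels, when the first step has fixed height and the second is much higher than $\delta^{-2}$. The upper bound sends two tensor powers of the source, of consecutive degrees, together with a digital layer. The matching lower bound holds for all codes. The second-order coefficient has a corner whenever the degree changes, and this happens infinitely often.
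\end{abstract}

\section{Introduction}

A transmitter that knows its channel loses nothing by separating source coding from channel coding. A transmitter that does not know the noise level must serve several channels with one signal, and then separation is in general suboptimal. The basic example is a Gaussian source sent over an additive white Gaussian noise (AWGN) channel with more channel uses than source symbols. Even for two possible noise levels, the optimal tradeoff is a long-standing open problem \cite{MP,RFZ,TDS}.

We consider the energy-limited version of this problem, in which bandwidth is free. If the noise variance $N$ is known, energy $E$ per source symbol gives the distortion $\exp(-E/N)$ \cite{Jain}. If it is unknown, one prescribes a distortion ${\cal D}(N)$ for every $N$ and asks for the least energy $\Emin$ that meets this profile.

This question was posed in \cite{KT}, where the inversely linear profile was solved and the square-law profile was bounded. The bounds were improved in \cite{BT} and \cite{LK}. Staircase profiles were studied in \cite{Ban}, with explicit lower and upper bounds for two steps. Like the bounds of \cite{MP,RFZ} for finite bandwidth, these come from optimizing an elementary expression over a few real parameters. It is natural to hope that a better scheme and a better converse of the same kind will meet.

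In this paper, we show that they cannot. Let the fidelity $1/D$ be required to reach $a_1$ when $1/N\ge Q_1$, and $a_2$ when $1/N\ge Q_2=(1+\delta)Q_1$. We prove that for fixed $a_1>1$, as $\delta\to0$ and $a_2\delta^2\to\infty$,
\begin{equation}\label{main}
Q_2\Emin=\log a_2+\Big(\log a_1-1+\frac1{a_1}\Big)\delta+\frac H2\,\delta^2+o(\delta^2),
\end{equation}
where, with $q=1-1/a_1$,
\begin{equation}\label{Hintro}
H=\max_{k=2,3,\ldots}\ \frac{q^2(a_1-1)^2}{\sum_{p\ge2}(p-k)(p-k-1)\,q^p/p}\, .
\end{equation}
The earlier bounds do not determine even the coefficient of $\delta$. The integer $k$ is the degree of a tensor power of the source sent by our scheme, and the main work is to prove that no code can do better by imitating a fractional degree. The coefficient $H$ has infinitely many corners as a function of $a_1$. It follows that $\Emin$ has no finite formula in the sense of Definition~\ref{def:formula}. The same holds for the two-receiver distortion region of \cite{RFZ}, when the bandwidth expansion factor is one of the variables.

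The last step uses o-minimality. Arguments of this kind have been applied to the entropy region \cite{Ent} and to the one-bit MIMO channel \cite{OneBit}; see \cite{Li} for formal notions of single-letter characterization. We know of no earlier result of this type for a scalar Gaussian source and two receivers.

Section~II fixes the notation. Section~III reviews the known bounds and the tools that we borrow. Section~IV proves the lower bound, the upper bound and the absence of a finite formula. Section~V concludes.

\section{Notation and Preliminaries}

The source is $X\sim{\cal N}(0,I_n)$, and a \emph{code} is a map $f:\mathbb R^n\to\mathbb R^m$ with $m$ arbitrary. The receiver observes $U=f(X)$ in white Gaussian noise of variance $N$, which it knows. We call $Q=1/N$ the \emph{quality} and the reciprocal of the distortion the \emph{fidelity}. Logarithms are natural. We write $|\cdot|$ for the Euclidean or Frobenius norm, and for random vectors we put
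\[
\langle A,A'\rangle=\tfrac1n\EE[A\cdot A'],\qquad \|A\|^2=\langle A,A\rangle,\qquad J(A;A'|C)=\tfrac2n I(A;A'|C).
\]

\begin{defn}
Let $0<Q_1<Q_2$ and $1<a_1\le a_2$. Energy $E$ is \emph{achievable} for the two-step staircase if, for every $\epsilon>0$, there is a code with $\|U\|^2\le E+\epsilon$ such that, for $i=1,2$, a receiver of quality $Q_i$ has an estimate $\hat X$ with $\|X-\hat X\|^2\le1/a_i+\epsilon$. The infimum of achievable energies is $\Emin=\Emin(Q_1,Q_2,a_1,a_2)$.
\end{defn}

A receiver can always add noise, so this is the definition of \cite{KT,Ban} for this profile. Rescaling $U$ shows that $Q_2\Emin$ depends on the qualities only through $\delta=Q_2/Q_1-1$. We therefore take $Q_1=1$ in all proofs. We also take $f$ to be bounded. Indeed, clipping the two decoders, and then setting $f=0$ where $|f|$ is very large, raises the distortions arbitrarily little.

\begin{defn}\label{def:formula}
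A subset of $\mathbb R^d$ has a \emph{finite formula} if it can be defined from real constants, $+$, $\times$, $\exp$ and $<$ by finitely many logical connectives and quantifiers over real variables. A function has a finite formula if its graph does.
\end{defn}

Finite formulas allow logarithms, real powers, case distinctions, solutions of implicit equations and limits in a real variable. They also allow nested suprema and infima over finitely many real parameters. By Wilkie's theorem \cite{Wil}, the sets with a finite formula form an o-minimal structure. We use two consequences \cite[Chs.~3, 7]{vdD}. A function of one variable with a finite formula is differentiable at all but finitely many points of its domain. Moreover, it has one-sided limits, possibly infinite, at the ends of any interval on which it is defined.

Throughout, $q=1-1/a_1$ and
\[
c(u)=\log\frac1{1-u}-u=\sum_{p\ge2}\frac{u^p}p,\qquad 0\le u<1 .
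\]
Thus $c'(q)=a_1-1$, which we denote by $s_0$, and $c''(q)=a_1^2$. For integers $k\ge2$ let
\begin{equation}\label{Mk}
M_k(q)=\sum_{p\ge2}(p-k)(p-k-1)\frac{q^p}p=q^2c''(q)-2kq\,c'(q)+k(k+1)c(q)>0 .
\end{equation}
Put $M(q)=\min_kM_k(q)$ and $H(q)=q^2s_0^2/M(q)$. This is the coefficient in \eqref{Hintro}.

The function $\mu(q)=qc'(q)/c(q)$ is the mean of $p$ under weights proportional to $q^p/p$, and $q\mu'(q)$ is the variance. Hence $\mu'>0$, and $\mu$ increases from $2$ to $\infty$ on $(0,1)$. Since
\begin{equation}\label{Mdiff}
M_k(q)-M_{k-1}(q)=2c(q)\,\big(k-\mu(q)\big),
\end{equation}
the minimum defining $M(q)$ is attained at $k=\lfloor\mu(q)\rfloor$.

\section{Previous Work}

\subsection{Bounds for the Two-Step Staircase}

The converse of \cite{RFZ}, in the form used in \cite{KT,Ban}, is
\[
\Emin\ge\sup_{\tau\ge0}\Big[\frac1{Q_1}\log\frac{1+\tau}{1/a_1+\tau}+\frac1{Q_2}\log\frac{1+a_2\tau}{1+\tau}\Big].
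\]
The scheme of \cite{Ban} sends the source uncoded with energy $E_0$ and adds two digital layers. For admissible $E_0$ it gives
\[
\Emin\le E_0+\frac1{Q_1}\log\frac{a_1}{1+E_0Q_1}+\frac1{Q_2}\log\frac{a_2}{a_1+E_0(Q_2-Q_1)} .
\]
For small $\delta$ and large $a_2$, the optimized bounds read
\[
0\ \le\ Q_2\Emin-\log a_2\ \le\ \delta\log a_1+O(\delta^2).
\]
The true slope $c(q)$ in \eqref{main} lies strictly between $0$ and $\log a_1$.

\subsection{Mutual Information in Parallel Gaussian Channels}

To \emph{observe $A$ for time $t$} means to see the path $t'A+B_{t'}$, $t'\le t$, where $B$ is a standard Brownian motion independent of everything else. The endpoint is a sufficient statistic, so this is equivalent to an AWGN channel of quality $t$.

\begin{lemma}[\cite{GSV,PP}]\label{lem:convex}
Let $C$ be a random variable, and let $A_1,\ldots,A_d$ be functions of $(X,C)$ with finite moments of all orders. Let $O$ consist of observations of each $A_i$ for time $t_i\geq0$, and put
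\[
\Psi(t_1,\ldots,t_d)=\sum_it_i\|A_i\|^2-J(X;O|C).
\]
Then $\partial_i\Psi=\|\EE[A_i|C,O]\|^2$ and $\partial_i\partial_l\Psi=\frac1n\EE|\Sigma_{il}|^2$, where $\Sigma_{il}=\mathrm{Cov}(A_i,A_l|C,O)$. In particular, $\Psi$ is convex, its partial derivatives are nondecreasing in every variable, and $J(X;O|C)\le\sum_it_i\|A_i-\EE[A_i|C]\|^2$.
\end{lemma}

Convexity holds because, for any positive semidefinite block matrix $\Sigma$,
\begin{equation}\label{psd}
\sum_{i,l}\lambda_i\lambda_l|\Sigma_{il}|^2=\big|\Sigma^{1/2}\,\mathrm{diag}(\lambda_1I,\ldots,\lambda_dI)\,\Sigma^{1/2}\big|^2\ge0 .
\end{equation}

As in \cite{Oz,RFZ}, we introduce an auxiliary noisy copy of the source. Let $Z_s$ be the endpoint of an observation of $X$ for time $s$, and $Y_t$ that of an observation of $U$ for time $t$. For $P=(s,t)$, let $O_P$ be the two paths up to these times. Write $\hat X_P=\EE[X|O_P]$ and $\hat U_P=\EE[U|O_P]$, and define
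\[
\Phi(s,t)=s+t\|U\|^2-J(X;O_{s,t}).
\]
By Lemma~\ref{lem:convex}, $\Phi$ is convex and nonnegative, and $\nabla\Phi(P)=(\|\hat X_P\|^2,\|\hat U_P\|^2)$. For every code,
\begin{equation}\label{initial}
\Phi(s,0)=s-\log(1+s)=\max_u\,[su-c(u)],
\end{equation}
with the maximum attained where $c'(u)=s$. We will also use the log-likelihood ratio of $(Z_s,Y_t)$ against pure noise,
\begin{equation}\label{Lambda}
\Lambda(z,y)=\log\EE\exp\Big(z\cdot X+y\cdot U-\frac s2|X|^2-\frac t2|U|^2\Big).
\end{equation}
At $(Z_s,Y_t)$, its gradient and Hessian are the posterior mean and covariance of $(X,U)$.

\subsection{Tensor Observations}

Coding by products of source symbols goes back to \cite{Sou}, and random polynomial encodings of a real vector were studied in \cite{Fyo}. The mutual information between a vector and its noisy tensor powers was computed in \cite{Les} and, in great generality, in \cite{CMX}. The latter work also exploits the joint convexity of $\Phi$. Lemma~\ref{lem:RS} below is an instance of these formulas, and we include a short proof. Our lower bound borrows two other devices. One is the alternating sums of Hoeffding's decomposition \cite{Hoe}. The other is the partial resampling of the noise used in the study of disorder chaos \cite{Cha}.

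\section{Analysis for the Two-Step Staircase Profile}

\subsection{Lower Bound for $\Emin$}

\begin{theorem}\label{thm:lower}
Fix $a_1>1$. As $\delta\to0$, uniformly in $a_2\ge a_1$,
\[
Q_2\Emin\ge\log a_2+c(q)\,\delta+\tfrac12H(q)\,\delta^2-o(\delta^2).
\]
\end{theorem}

The tangent plane of $\Phi$ at $(0,1)$ lies below $\Phi(s_0,0)=s_0q-c(q)$. Hence every code satisfies
\begin{equation}\label{tangent}
\|\hat U_{0,1}\|^2\ \ge\ c(q)+\Phi(0,1)+s_0\big(\|\hat X_{0,1}\|^2-q\big).
\end{equation}
This will give the first-order term. The second-order term comes from the following property of codes that nearly attain $c(q)$. No bound on their energy, blocklength or bandwidth is assumed.

\begin{proposition}\label{prop}
Suppose that a sequence of codes, indexed by $j$, satisfies
\[
\liminf_j\|\hat X_{0,1}\|^2\ge q,\qquad \limsup_j\|\hat U_{0,1}\|^2\le c(q).
\]
Then $\liminf_j\partial_t^2\Phi_j(0,1)\ge H(q)$.
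\end{proposition}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:lower}, assuming Proposition~\ref{prop}]
Suppose that the theorem fails. Then there are $0<h<H(q)$, a sequence $\delta=\delta_j\to0$ and heights $a_2$ depending on $j$, with
\[
(1+\delta)\Emin\le\log a_2+c(q)\delta+h\delta^2/2 .
\]
Choose for each $j$ a code with
\[
(1+\delta)\|U\|^2\le(1+\delta)\Emin+\delta^3,\qquad \|\hat X_{0,1}\|^2\ge q-\delta^3,\qquad J(X;Y_{1+\delta})\ge\log a_2-\delta^3 .
\]
The last condition can be met by the Gaussian rate-distortion bound. Put $\phi(t)=\Phi_j(0,t)$. Then
\[
\phi(1+\delta)\le c(q)\delta+h\delta^2/2+2\delta^3 .
\]
Since $\phi$ is convex and nonnegative, $\phi'(1)\le c(q)+O(\delta)$. By \eqref{tangent}, $\phi'(1)\ge c(q)-s_0\delta^3$. Taylor's formula now gives
\begin{equation}\label{taylor}
\int_0^\delta(\delta-x)\,\phi''(1+x)\,dx\le h\delta^2/2+O(\delta^3).
\end{equation}

Fix $\theta\in(0,1)$ with $h/(1-\theta^2)<H(q)$. On $[0,(1-\theta)\delta]$ the weight $\delta-x$ is at least $\theta\delta$, and its integral is $(1-\theta^2)\delta^2/2$. By \eqref{taylor}, some $t_j\in[1,1+(1-\theta)\delta]$ therefore satisfies
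\[
\phi''(t_j)\le\frac h{1-\theta^2}+O(\delta),\qquad \phi'(t_j)\le\phi'(1)+O(\delta).
\]
Replacing $U$ by $\sqrt{t_j}\,U$ turns $\Phi_j(s,t)$ into $\Phi_j(s,t_jt)$. The rescaled codes contradict Proposition~\ref{prop}.
\end{IEEEproof}

The rest of this subsection proves Proposition~\ref{prop}. We attach to the sequence of codes a function $\xi$, and show that it is a power series with nonnegative coefficients. This is where the integers enter. We then transfer information about $\xi$ to the point $(0,1)$ along a segment on which $\Phi$ is asymptotically affine.

We pass to a subsequence along which $\partial_t^2\Phi_j(0,1)$ converges to its lower limit $h$, which we may assume to be finite. Further subsequences are taken freely, and the index $j$ is omitted from random variables. Put
\[
P_t=\big(s_0(1-t),\,t\big),\quad 0\le t\le1,\qquad\qquad \ell(s,t)=qs+c(q)(t-1).
\]

\begin{lemma}\label{lem:limit}
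Along a subsequence, $\Phi_j$ converges locally uniformly on $[0,\infty)\times[0,1)$ to a convex function $\bar\Phi\ge\ell$ with $\bar\Phi(0,t)=0$. For $0<t<1$, we have $\bar\Phi(P_t)=\ell(P_t)$, and $\bar\Phi$ is differentiable at $P_t$ with gradient $(q,c(q))$. Moreover, $\nabla\Phi_j(P_t)\to(q,c(q))$ for $0<t\le1$.
\end{lemma}

\begin{IEEEproof}
By \eqref{tangent} and the hypotheses, $\Phi_j(0,1)\to0$ and $\nabla\Phi_j(0,1)\to(q,c(q))$. So the tangent planes at $(0,1)$ converge to $\ell$. For $t\le1$ we have $0\le\Phi_j(s,t)\le s+\Phi_j(0,1)$. The functions $\Phi_j$ are convex and nondecreasing, so they are equi-Lipschitz on compact subsets of $[0,\infty)\times[0,1)$. This gives a limit $\bar\Phi\ge\ell$ with $\bar\Phi(0,t)=0$. Since $\Phi_j(P_0)=\ell(P_0)$ and $\Phi_j(P_1)\to\ell(P_1)$, convexity gives $\bar\Phi(P_t)=\ell(P_t)$.

Let $0<t<1$. A supporting plane of $\bar\Phi$ at $P_t$ must agree with $\ell$ on the whole segment from $P_0$ to $P_1$. It then supports the smooth function \eqref{initial} at $s_0$, so its slope in $s$ is $q$. Hence it equals $\ell$. A convex function with a unique supporting plane at an interior point is differentiable there, and the gradients of convex approximants converge at such a point.
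\end{IEEEproof}

For $0\le u<1$ and $s=c'(u)$, define
\[
\xi(u)=\lim_{t\downarrow0}\frac{\bar\Phi(s,t)-\bar\Phi(s,0)}t .
\]
Convexity of $\Phi_j$ gives $\bar\Phi(s,t)\le(1-t)\bar\Phi(s/(1-t),0)$. We differentiate this at $t=0$ using \eqref{initial}. Together with $\bar\Phi\ge\ell$ and $\bar\Phi(s_0,0)=\ell(s_0,0)$, this yields
\begin{equation}\label{touch}
0\le\xi(u)\le c(u),\qquad \xi(q)=c(q).
\end{equation}

For quantities that depend on $j$ and on a small rational $\epsilon>0$, we write $a\simeq b$ if $\lim_{\epsilon\to0}\limsup_j|a-b|=0$. For random vectors, the distance is measured by $\|\cdot\|$. With $s=c'(u)$ we have
\begin{equation}\label{small}
\|\hat U_{s,\epsilon}\|^2\simeq\xi(u),\qquad J(Z_s;Y_\epsilon)\simeq0 .
\end{equation}
The first relation holds because $\partial_t\Phi_j(s,\epsilon)$ lies between the difference quotients over $[0,\epsilon]$ and $[\epsilon,2\epsilon]$. The second holds because $J(Z_s;Y_\epsilon)=\Phi_j(s,\epsilon)-\Phi_j(s,0)-\Phi_j(0,\epsilon)$.

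\begin{lemma}\label{lem:gram}
Write $X=\zeta_0+\cdots+\zeta_d$, where the $\zeta_i\sim{\cal N}(0,v_iI_n)$ are independent of each other and of the channel noise, $\sum_iv_i=1$ and $v_0>0$. For $S\subseteq\{1,\ldots,d\}$ let $\zeta_S=(\zeta_i)_{i\in S}$, $v(S)=\sum_{i\in S}v_i$ and $\hat U_S=\EE[U|\zeta_S,Y_\epsilon]$. Then
\[
\langle\hat U_S,\hat U_{S'}\rangle\simeq\xi\big(v(S\cap S')\big).
\]
\end{lemma}

\begin{IEEEproof}
As an observation of $X$, the tuple $\zeta_S$ is equivalent to $Z_s$ with $s=c'(v(S))$. So \eqref{small} applies to it, and all the norms $\|\hat U_S\|$ are asymptotically bounded.

Put $u=v(S\cap S')$, $s=c'(u)$ and $C=(\zeta_{S\cap S'},Y_\epsilon)$. Using fresh randomness, draw $\Theta$ from the conditional law of $\zeta_{S'\setminus S}$ given $(\zeta_S,Y_\epsilon)$. By data processing and the independence of the $\zeta_i$,
\[
J(X;\Theta|C)\le J(\zeta_{S\setminus S'};\zeta_{S'\setminus S}|C)\le J(\zeta_{S\cup S'};Y_\epsilon)\simeq0 .
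\]

We claim that $\Theta$ does not help to estimate $U$. For fixed $t\in(\epsilon,1)$, the chain rule and Lemma~\ref{lem:convex} give
\[
J(X;Y_t-Y_\epsilon|C)\le J(X;\Theta|C)+(t-\epsilon)\big\|U-\EE[U|C,\Theta]\big\|^2 .
\]
Equivalently,
\[
(t-\epsilon)\big\|\EE[U|C,\Theta]\big\|^2\le\Phi_j(s,t)-\Phi_j(s,\epsilon)+J(X;\Theta|C).
\]
Let $j\to\infty$, then $\epsilon\to0$, then $t\to0$. The upper limit of $\|\EE[U|C,\Theta]\|^2$ is thus at most $\xi(u)$. Since $\|\EE[U|C]\|^2\simeq\xi(u)$, Pythagoras' theorem gives $\EE[U|C,\Theta]\simeq\EE[U|C]$, as claimed.

Write $\hat U_{S'}=g(C,\zeta_{S'\setminus S})$. By the choice of $\Theta$,
\begin{align*}
\langle\hat U_S,\hat U_{S'}\rangle&=\langle\hat U_S,g(C,\Theta)\rangle=\langle U,g(C,\Theta)\rangle=\big\langle\EE[U|C,\Theta],g(C,\Theta)\big\rangle\\
&\simeq\big\langle\EE[U|C],g(C,\Theta)\big\rangle=\big\langle\EE[U|C],\hat U_{S'}\big\rangle=\|\EE[U|C]\|^2\simeq\xi(u).
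\end{align*}
\end{IEEEproof}

\begin{lemma}\label{lem:integer}
On $[0,1)$ we have $\xi(u)=\sum_{p\ge0}\beta_pu^p$ with all $\beta_p\ge0$. Moreover,
\begin{equation}\label{curv}
\xi'(q)=s_0,\qquad a_1^2-\xi''(q)\le M(q)/q^2 .
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $u\ge0$, $w>0$ and $u+dw<1$. Apply Lemma~\ref{lem:gram} with $v_1=u$ and $v_2=\cdots=v_{d+1}=w$. Summing over the sets $S\subseteq\{1,\ldots,d+1\}$ that contain $1$, we get
\[
0\le\Big\|\sum_S(-1)^{|S|}\hat U_S\Big\|^2\simeq\sum_{i=0}^d(-1)^{d-i}\binom di\,\xi(u+iw).
\]
Indeed, an index that lies in both $S$ and $S'$ contributes the sign $+1$, and its three other possibilities contribute $1-1-1=-1$ in total.

So all forward differences of $\xi$ are nonnegative. In particular, $\xi$ is monotone and midpoint convex, hence continuous on $(0,1)$. It is continuous at $0$ by \eqref{touch}. By Bernstein's theorem \cite[Sec.~VII.2]{Fel}, a continuous function on $[0,1)$ with nonnegative forward differences of all orders is a power series with nonnegative coefficients.

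By \eqref{touch}, $\xi'(q)=c'(q)=s_0$. For integers $p$ and $k$ we have $(p-k)(p-k-1)\ge0$. Therefore
\begin{equation}\label{intineq}
0\le\sum_p(p-k)(p-k-1)\beta_pq^p=q^2\xi''(q)-2kq\,c'(q)+k(k+1)c(q).
\end{equation}
Subtracting this from \eqref{Mk} and minimizing over $k$ gives \eqref{curv}.
\end{IEEEproof}

The function $\xi$ describes the codes near the axis $t=0$. The next lemma lets us move along the segment. It says that exchanging channel time for source time does not change the conditional mean of the estimates, given the source and the shared observations. Write $A=(X,U)$ and $\hat A_P=(\hat X_P,\hat U_P)$. Points of the plane are ordered coordinatewise, and $\wedge$ is the coordinatewise minimum.

\begin{lemma}\label{lem:trade}
Let $0<t<t'\le1$. Then $\big\|\EE[\hat A_{P_t}-\hat A_{P_{t'}}\,|\,X,O_P]\big\|\to0$ uniformly in $P\le P_t\wedge P_{t'}$.
\end{lemma}

\begin{IEEEproof}
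By the tower property it suffices to treat $P_*=P_t\wedge P_{t'}$. Put
\[
\psi=\EE[\hat A_{P_t}-\hat A_{P_{t'}}|X,O_{P_*}],\qquad A^\pm=A\pm\psi/2 .
\]
Apply Lemma~\ref{lem:convex} with $C=O_{P_*}$ to the four vectors $X,U,A^+,A^-$. After adding a constant, we obtain a convex function $\Psi(P,\theta_+,\theta_-)$, defined for $P\ge P_*$ and $\theta_\pm\ge0$, with $\Psi(P,0,0)=\Phi_j(P)$. Fix $0<\theta<(1-t)/2$.

The tangent planes of $\Psi$ at $(P_t,0,0)$ and at $(P_{t'},0,0)$ give
\begin{align*}
\Psi(P_t,\theta,0)&\ge\Phi_j(P_t)+\theta\big(\|\hat A_{P_t}\|^2+\langle\psi,\hat A_{P_t}\rangle\big),\\
\Psi(P_t,0,\theta)&\ge\Phi_j(P_{t'})+\nabla\Phi_j(P_{t'})\cdot(P_t-P_{t'})+\theta\big(\|\hat A_{P_{t'}}\|^2-\langle\psi,\hat A_{P_{t'}}\rangle\big).
\end{align*}
By Lemma~\ref{lem:limit}, the first two terms in the second line add up to $\Phi_j(P_t)+o(1)$, and both squared norms tend to $q+c(q)$. Also $\langle\psi,\hat A_{P_t}-\hat A_{P_{t'}}\rangle=\|\psi\|^2$. Since the mixed derivatives of $\Psi$ are nonnegative,
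\begin{align*}
\Psi(P_t,\theta,\theta)&\ge\Psi(P_t,\theta,0)+\Psi(P_t,0,\theta)-\Phi_j(P_t)\\
&\ge\Phi_j(P_t)+2\theta\big(q+c(q)\big)+\theta\|\psi\|^2-o(1).
\end{align*}

On the other hand, the sum of the observations of $A^+$ and $A^-$ is equivalent to an observation of $A$ for time $2\theta$. Keeping only this sum can only reduce the mutual information. Since $\|A^+\|^2+\|A^-\|^2=2\|A\|^2+\|\psi\|^2/2$, we get
\[
\Psi(P_t,\theta,\theta)\le\Phi_j\big(P_t+(2\theta,2\theta)\big)+\theta\|\psi\|^2/2 .
\]
Comparing the two bounds,
\[
\frac12\limsup_j\|\psi\|^2\le\frac{\bar\Phi(P_t+(2\theta,2\theta))-\bar\Phi(P_t)}\theta-2\big(q+c(q)\big).
\]
The right side tends to $0$ with $\theta$, by Lemma~\ref{lem:limit}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop}]
\emph{Step 1: a convex function on each rectangle.}
Fix a rational $t\in(0,1]$, and let $L$ be the function \eqref{Lambda} for the point $P_t$, evaluated at the observations. On the rectangle of points $P=(\sigma,\tau)$ with $0\le P\le P_t$, define
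\[
\Gamma^t_j(P)=\tfrac1n\EE\big[(\EE[L|X,O_P])^2\big]-\tfrac1n\EE\big[(\EE[L|X])^2\big].
\]
Given $X$, the process $\EE[L|X,O_P]$ is a Brownian martingale in each of $\sigma$ and $\tau$. Because $f$ is bounded, $\Lambda$ and its derivatives grow at most polynomially. The It\^o isometry therefore gives
\begin{equation}\label{gradGamma}
\nabla\Gamma_j^t(P)=\Big(\big\|\EE[\hat X_{P_t}|X,O_P]\big\|^2,\ \big\|\EE[\hat U_{P_t}|X,O_P]\big\|^2\Big).
\end{equation}
(For $t=1$ the rectangle is a segment, and only the $\tau$-derivative is used.) Applying the isometry again, the second derivatives are $\frac1n\EE|\bar\Sigma_{il}|^2$, where $\bar\Sigma_{il}$ are the blocks of
\[
\bar\Sigma=\EE\big[\mathrm{Cov}(A|O_{P_t})\,\big|\,X,O_P\big].
\]
This matrix is positive semidefinite, so $\Gamma_j^t$ is convex by \eqref{psd}. Conditional Jensen inequalities give
\begin{gather}
\nabla\Phi_j(P)\le\nabla\Gamma^t_j(P)\le\nabla\Phi_j(P_t),\label{sandwich}\\
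\partial_\tau^2\Gamma_j^1(0,\tau)\le\partial_t^2\Phi_j(0,1),\qquad 0\le\tau\le1.\label{second}
\end{gather}
The second inequality in \eqref{sandwich} is an equality at $P=P_t$.

\emph{Step 2: gluing the rectangles.}
By \eqref{sandwich} and a diagonal argument, we may assume that $\Gamma_j^t$ converges uniformly for every rational $t\in(0,1]$. By Lemma~\ref{lem:trade} and \eqref{gradGamma}, the limits agree where the rectangles overlap. Let $\Delta$ be the triangle with vertices $0$, $P_0$ and $P_1$. Every point of $\Delta$ off the hypotenuse has a neighborhood, relative to $\Delta$, inside one rectangle. The limits thus define a Lipschitz function that is locally convex, and hence convex. It extends continuously to a convex function $\Gamma$ on $\Delta$. Put $G=\Gamma-\ell$, and add a constant so that $G(P_0)=0$.

Integrating \eqref{sandwich} from $P$ to $P_t$ and letting $j\to\infty$ gives
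\[
0\le G(P)-G(P_t)\le(\bar\Phi-\ell)(P),\qquad P\le P_t .
\]
By continuity this holds for all $t\in(0,1)$. Taking $P=P_t\wedge P_{t'}$ and using Lemma~\ref{lem:limit}, we get
\[
|G(P_t)-G(P_{t'})|\le(\bar\Phi-\ell)(P_t\wedge P_{t'})=o(|t-t'|)\qquad\text{as }t'\to t .
\]
So $G$ vanishes on the hypotenuse. In particular $G(0,1)=0$. Since $\partial_\tau\Gamma_j^1(0,1)\to c(q)$, Taylor's formula and \eqref{second} give
\begin{equation}\label{Gupper}
G(0,1-y)\le hy^2/2,\qquad 0\le y\le1 .
\end{equation}

\emph{Step 3: subgradients on the base of the triangle.}
Fix $0<\sigma<s_0$ and put $R=q^2+(1-q)^2\sigma$, so that $q^2<R<q$. We claim that
\begin{equation}\label{base}
\nabla\Gamma_j^\epsilon(\sigma,\epsilon)\simeq\big(R,\xi(R)\big).
\end{equation}

Let $V=\hat X_{s_0,0}=(1-q)Z_{s_0}$. Both $V$ and $\hat X_{P_\epsilon}$ have conditional mean $\hat X_{s_0(1-\epsilon),0}$ given $O_{s_0(1-\epsilon),0}$, and all three squared norms are $\simeq q$. Hence $\hat X_{P_\epsilon}\simeq V$. Similarly $\hat U_{P_\epsilon}\simeq\hat U_{s_0,\epsilon}$, because the observations are nested and both squared norms are $\simeq c(q)$. So we may use $V$ and $\hat U_{s_0,\epsilon}$ in \eqref{gradGamma}.

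The first coordinate is then $(1-q)^2(s_0^2+\sigma)=R$. For the second, let $V'$ be a conditionally independent copy of $V$ given $(X,Z_\sigma)$, independent of the channel noise. Then
\[
\big\|\EE[\hat U_{s_0,\epsilon}|X,O_{\sigma,\epsilon}]\big\|^2=\big\langle\EE[U|V,Y_\epsilon],\ \EE[U|V',Y_\epsilon]\big\rangle .
\]
Comparing covariances, $(X,V,V')$ has the law of $(\zeta_0+\zeta_1+\zeta_2+\zeta_3,\ \zeta_1+\zeta_2,\ \zeta_1+\zeta_3)$ with
\[
v_1=R,\qquad v_2=v_3=q-R,\qquad v_0=1-2q+R>0 .
\]
The sum $\zeta_1+\zeta_i$ is a sufficient statistic of $(\zeta_1,\zeta_i)$ for $X$. So Lemma~\ref{lem:gram} proves \eqref{base}.

Now fix a rational $t>0$ with $\sigma<s_0(1-t)$. By Lemma~\ref{lem:trade}, \eqref{base} also holds with $\Gamma_j^t$ in place of $\Gamma_j^\epsilon$. Pass to the limit in the tangent-plane inequality for $\Gamma_j^t$ at $(\sigma,\epsilon)$. This shows that $(R,\xi(R))$ is a subgradient of $\Gamma$ at $(\sigma,0)$ on the rectangle below $P_t$. That rectangle is a neighborhood of $(\sigma,0)$ in $\Delta$, so by convexity it is a subgradient on all of $\Delta$.

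\emph{Step 4: comparison.}
Put $w=q-R=(s_0-\sigma)/a_1^2$. By Step 3, $G$ has the subgradient $(-w,\ \xi(q-w)-\xi(q))$ at $(\sigma,0)$. Integrating the first coordinate from $P_0$ gives $G(\sigma,0)=a_1^2w^2/2$. The supporting plane at $(\sigma,0)$, evaluated at $(0,1-y)$, then yields
\[
G(0,1-y)\ge s_0w-\tfrac12a_1^2w^2+(1-y)\big(\xi(q-w)-\xi(q)\big).
\]
Take $w=\lambda y$ with $\lambda>0$ fixed and $y\to0$. By \eqref{curv}, the right side equals
\[
\tfrac12y^2\big[2s_0\lambda-(a_1^2-\xi''(q))\lambda^2\big]+O(y^3).
\]
With \eqref{Gupper} and \eqref{curv} we obtain $h\ge2s_0\lambda-\lambda^2M(q)/q^2$. The choice $\lambda=s_0q^2/M(q)$ gives $h\ge H(q)$.
\end{IEEEproof}

\subsection{Upper Bound for $\Emin$}

\begin{theorem}\label{thm:upper}
For every $a_1>1$ there are $C_0,\delta_0>0$ such that, for $0<\delta\le\delta_0$ and $a_2\ge a_1$,
\[
Q_2\Emin\le\log a_2+c(q)\,\delta+\tfrac12H(q)\,\delta^2+C_0\Big(\delta^3+\frac1{a_2}\Big).
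\]
\end{theorem}

Theorems~\ref{thm:lower} and~\ref{thm:upper} together give \eqref{main}. To describe the scheme, let $\mu=\mu(q)$ and $k=\lfloor\mu\rfloor$, and put
\[
\eta(u)=b_ku^k+b_{k+1}u^{k+1},\qquad b_k=\frac{(k+1-\mu)\,c(q)}{q^k},\qquad b_{k+1}=\frac{(\mu-k)\,c(q)}{q^{k+1}} .
\]
The coefficients are nonnegative, and $\eta$ satisfies \eqref{intineq} with equality. Direct substitution gives
\begin{equation}\label{eta}
\eta(q)=c(q),\qquad\eta'(q)=s_0,\qquad c''(q)-\eta''(q)=M(q)/q^2 .
\end{equation}
The \emph{tensor code} is
\[
T(x)=\Big(\sqrt{nb_k}\,(x/|x|)^{\otimes k},\ \sqrt{nb_{k+1}}\,(x/|x|)^{\otimes(k+1)}\Big).
\]
It satisfies $T(x)\cdot T(x')=n\,\eta(\rho)$, where $\rho$ is the cosine of the angle between $x$ and $x'$. Let $\bar X=\sqrt nX/|X|$, and note that $\|X-\bar X\|\to0$. Let $\tilde\Phi_n$ be the function $\Phi$ formed with $(\bar X,T(X))$ in place of $(X,U)$.

\begin{lemma}\label{lem:RS}
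For all $s,t\ge0$, $\ \tilde\Phi_n(s,t)\to\max_{0\le u<1}\,[su+t\eta(u)-c(u)]$ as $n\to\infty$.
\end{lemma}

\begin{IEEEproof}
The functions $\tilde\Phi_n$ are convex and uniformly Lipschitz. Let $\tilde\Phi$ be a subsequential limit. The Gaussian capacity bound and the Gaussian rate-distortion bound show that $\tilde\Phi(s,0)$ is given by \eqref{initial}. Let $X'$ be a sample from the posterior of $\bar X$ given $O_{s,t}$, and put $\rho=\bar X\cdot X'/n$. Then $\nabla\tilde\Phi_n(s,t)=(\EE\rho,\EE\eta(\rho))$.

Suppose that $s>0$ and that $\tilde\Phi(\cdot,t)$ has derivative $u$ at $s$. We claim that $\rho\to u$ in probability. Form $\Lambda$ in \eqref{Lambda} with $(\bar X,T(X))$, and put $L_\lambda=\Lambda(Z_s+\lambda\bar X,Y_t)$ for $|\lambda|<s$. Then
\[
L_\lambda-L_0=\log\EE\big[e^{\lambda n\rho}\,\big|\,\bar X,O_{s,t}\big].
\]
The relative entropy of $(Z_s,Y_t)$ from pure noise is $\EE L_0=\frac n2\tilde\Phi_n(s,t)$. The mean $\EE L_\lambda$ of a mismatched log-likelihood ratio is at most the relative entropy of $(Z_s+\lambda\bar X,Y_t)$ from pure noise. Hence
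\[
\EE L_\lambda\le\tfrac n2\tilde\Phi_n\big((s+\lambda)^2/s,\ t\big).
\]
Given $\bar X$, the variable $L_\lambda$ is an $O(\sqrt n)$-Lipschitz function of standard Gaussian noise. Its conditional mean does not depend on $\bar X$, by rotation invariance. So its variance is $O(n)$, by the Gaussian Poincar\'e inequality. Therefore, up to an error that vanishes in probability,
\[
\frac{L_\lambda-L_0}n\le\tfrac12\big[\tilde\Phi((s+\lambda)^2/s,t)-\tilde\Phi(s,t)\big]=\lambda u+o(\lambda).
\]
Chernoff's bound with small $\lambda$ of each sign proves the claim. Thus $\nabla\tilde\Phi_n(s,t)\to(u,\eta(u))$.

Apply this at $(c'(u),0)$ with $0<u<1$. The tangent planes there show that $\tilde\Phi(s,t)\ge su+t\eta(u)-c(u)$ everywhere. Conversely, at an interior point where $\tilde\Phi$ is differentiable, its tangent plane has the form $su+t\eta(u)-b$ with $u\in[0,1]$. This plane lies below \eqref{initial} at $t=0$, so $u<1$ and $b\ge c(u)$. This proves the reverse inequality on a dense set, and hence everywhere.
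\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:upper}]
Put $r=1+\delta$ and $g(u)=(c(u)-\eta(u))/u^k$. Then
\[
g''(u)=\sum_{p\ge2}(p-k)(p-k-1)\,u^{p-k-2}/p>0,
\]
and $g(q)=g'(q)=0$ by \eqref{eta}. So $\eta\le c$, and Lemma~\ref{lem:RS} gives $\tilde\Phi(0,1)=0$.

\emph{Analog layer.} Fix $\epsilon>0$ and send $U=(\sqrt\epsilon\,\bar X,\ T(X))$. A receiver of quality $t$ observes $\bar X$ for time $\epsilon t$ and $T(X)$ for time $t$. By convexity and Lemma~\ref{lem:RS},
\[
\liminf_n\partial_s\tilde\Phi_n(\epsilon,1)\ge\frac{\tilde\Phi(\epsilon,1)-\tilde\Phi(0,1)}\epsilon\ge q .
\]
So the receiver of quality $1$ has distortion at most $1/a_1+o(1)$. The output $Y_r$ of the other receiver satisfies
\[
r\|U\|^2-J(X;Y_r)=\tilde\Phi_n(\epsilon r,r)\le\epsilon r+\tilde\Phi(0,r)+o(1).
\]

\emph{Digital layer.} Treat blocks of length $n$ as single letters, and apply Wyner--Ziv coding \cite{Wyn} with side information $Y_r$ and test channel $Z=Z_{a_2-1}$. This achieves distortion $1/a_2$ at rate $I(X;Z|Y_r)$ per block. We send the index on new channel dimensions, which the first receiver ignores. At quality $r$, the capacity per unit energy is $r/2$. So this layer costs $J(X;Z|Y_r)/r$ per source symbol, where
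\[
J(X;Z|Y_r)=\log a_2-J(X;Y_r)+J(X;Y_r|Z).
\]
The cosine between $X$ and a posterior sample given $Z$ tends to $1-1/a_2$, by the law of large numbers. Hence Lemma~\ref{lem:convex} gives
\[
J(X;Y_r|Z)\le r\|U-\EE[U|Z]\|^2\le r\big[\epsilon+\eta(1)-\eta(1-1/a_2)\big]+o(1).
\]
Add the energies of the two layers, and let $n\to\infty$ and then $\epsilon\to0$. Since $\eta$ is convex on $[0,1]$, we obtain
\begin{equation}\label{upperall}
r\Emin\le\log a_2+\max_{0\le u<1}\,[r\eta(u)-c(u)]+\frac{r\,\eta'(1)}{a_2}.
\end{equation}

Finally, $r\eta(u)-c(u)=u^k[\delta(b_k+b_{k+1}u)-g(u)]$ is positive at $q$, and it can be positive only where $g(u)<\delta\eta(1)$. So the maximizer tends to $q$ as $\delta\to0$. By \eqref{eta} and the implicit function theorem, the maximum equals
\[
\eta(q)\,\delta+\frac{\eta'(q)^2}{2\,(c''(q)-\eta''(q))}\,\delta^2+O(\delta^3)=c(q)\,\delta+\tfrac12H(q)\,\delta^2+O(\delta^3).
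\]
\end{IEEEproof}

\begin{rmrk}
The two degrees are forced. Suppose that $\partial_t^2\Phi_j(0,1)\to H(q)$ in Proposition~\ref{prop}. Then \eqref{intineq} is an equality for $k=\lfloor\mu(q)\rfloor$, so only $\beta_k$ and $\beta_{k+1}$ can be nonzero. Since $\xi(q)=c(q)$ and $\xi'(q)=s_0$, it follows that $\xi=\eta$.
\end{rmrk}

\subsection{Absence of a Finite Formula}

\begin{theorem}\label{thm:noformula}
The function $\Emin(Q_1,Q_2,a_1,a_2)$ has no finite formula.
\end{theorem}

\begin{IEEEproof}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, for every $q\in(0,1)$,
\[
H(q)=\lim_{\delta\downarrow0}\frac2{\delta^2}\Big[(1+\delta)\,\Emin\Big(1,\,1+\delta,\,\frac1{1-q},\,\delta^{-3}\Big)+3\log\delta-c(q)\delta\Big].
\]
If $\Emin$ had a finite formula, then so would $H$, and so would $M$. Then $M$ would be differentiable at all but finitely many points of $(0,1)$.

For each integer $k\ge3$ there is a unique $q_k$ with $\mu(q_k)=k$. Just to the left of $q_k$ we have $M=M_{k-1}$, and just to the right we have $M=M_k$. By \eqref{Mdiff}, the derivative of $M$ jumps at $q_k$ by $-2c(q_k)\mu'(q_k)\ne0$. There are infinitely many such points, a contradiction.
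\end{IEEEproof}

The first corners lie at $a_1\approx2.82$, $5.12$ and $7.76$.

We now return to limited bandwidth. Let $P_\kappa(N_1,N_2,D_1,D_2)$ be the least power per channel use needed to broadcast the source with $\kappa$ channel uses per source symbol. Here the two receivers have noise variances $N_1>N_2$ and distortions $1>D_1\ge D_2>0$. This function describes the distortion region studied in \cite{MP,RFZ}.

\begin{corollary}
Let $\Pi(\kappa,N_1,N_2,D_1,D_2)$ be any function with a finite formula. Then the set of $\kappa$ for which $\Pi(\kappa,\cdot)=P_\kappa$ is bounded.
\end{corollary}

\begin{IEEEproof}
Padding a code with zeros shows that $\kappa P_\kappa$ is nonincreasing in $\kappa$, and every code has finite bandwidth. Hence
\[
\Emin\Big(\frac1{N_1},\frac1{N_2},\frac1{D_1},\frac1{D_2}\Big)=\lim_{\epsilon\downarrow0}\ \lim_{\kappa\to\infty}\kappa P_\kappa(N_1,N_2,D_1+\epsilon,D_2+\epsilon).
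\]
Suppose that the set in the statement is unbounded. For fixed values of the other variables, $\kappa\Pi(\kappa,\cdot)$ has a limit as $\kappa\to\infty$, and this limit equals that of $\kappa P_\kappa$. So $\Emin$ has a finite formula, which contradicts Theorem~\ref{thm:noformula}.
\end{IEEEproof}

\begin{rmrk}
Consider any family of schemes whose performance is a finite formula in finitely many real design parameters. This includes a fixed number of analog and digital layers evaluated with jointly Gaussian scalar test channels. By Theorem~\ref{thm:noformula}, the family is strictly suboptimal for some two-step staircase. Likewise, every converse given by a finite formula is loose for some two-step staircase. Our proofs apply to any o-minimal structure that contains $\exp$. By \cite{Spe}, the conclusions therefore persist if one also allows antiderivatives of functions of one variable, such as the Gaussian tail function or the dilogarithm that appears in \cite{KT}.
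\end{rmrk}

\section{Conclusions and Future Work}

We determined the minimum energy of a two-step staircase to second order in the gap between the noise levels, for a fixed first step and a sufficiently high second step. In this regime, two consecutive tensor powers and a digital layer are optimal to second order among all codes. The degree passes through every integer from $2$ on as the first step rises. For this reason the minimum energy has no finite formula.

Several questions remain. We have not found $\Emin$ for a fixed $\delta>0$. In particular, we do not know whether \eqref{upperall} becomes exact as $a_2\to\infty$ when $\delta$ is small. Our results do not exclude a characterization with an integer parameter, as in \eqref{Hintro}, or with arbitrary auxiliary random variables. They also do not exclude a finite formula for one fixed bandwidth expansion factor, such as $\kappa=2$. It would be interesting to know whether integer degrees already appear there.

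\end{document}
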